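\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{High-Order Global Rates from Inexact Gradients:\\ A Restart-Free Secant Method and a Nearly Matching Deterministic Lower Bound for $p\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic secant method is presented for nonconvex functions on $\R^n$ that are bounded below and have a Lipschitz $p$th derivative, $p\ge2$. Each iteration evaluates one gradient, which may carry an adversarial relative error of size $\eta<1$. The method uses no function values, higher derivatives, finite differences or restarts. Given $\eta$ and the Lipschitz constant, it finds an $\epsilon$-stationary point in $\cO(n^{(p-1)/2}\epsilon^{-(p+1)/p})$ iterations. There is also a start-up cost of $\cO(n^{p-1})$ times a logarithm, when a bound on the initial model error is supplied. For $p\ge4$, this improves the known dependence on $n$ even for exact gradients. We then prove that, for $p\ge4$ and $1/\epsilon$ polynomial in $n$, every deterministic method needs $n^{(p-1)/2-o(1)}\epsilon^{-(p+1)/p}$ evaluations on this function class, even with exact function values and exact gradients. In that regime the leading term is therefore optimal up to $n^{o(1)}$, and its exponents are the same for every fixed $\eta\in[0,1)$.
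\end{abstract}

\section{Introduction}

We are concerned with the nonconvex problem
\begin{equation}\label{minf}
\min_{x\in\R^n}f(x),
\end{equation}
where $\nabla^pf$ is $L$-Lipschitz for some $p\ge2$ and $f(x_0)-\inf f\le\Delta$. Regularized Taylor methods of order $p$ find a point with $\|\nabla f(x)\|\le\epsilon$ after $\cO(1+\cN)$ evaluations of $f,\nabla f,\dots,\nabla^pf$ \cite{Birgin}, where
\begin{equation}\label{Ndef}
\cN\eqdef L^{1/p}\Delta\,\epsilon^{-(p+1)/p}.
\end{equation}
This is optimal in high dimension \cite{CDHS}, but high-order derivatives are seldom available.

Secant updates offer a way around them. Welzel and Hauser \cite{WH} extended least-change quasi-Newton formulas to tensors. Cartis, Jerad and Welzel \cite{CJW} combined these updates with objective-function-free regularization \cite{GJT} and recovered the exponent $(p+1)/p$. Their theorem needs exact derivatives up to order $p-1$ and a periodic recomputation of the $p$th one, and they ask whether this restart can be replaced. Their experiments also show good behavior when every derivative carries $15\%$ relative noise, a case that their analysis does not cover. This suggests a broader question. Can secant updates learn the \emph{whole} Taylor model from noisy gradients alone, and what is the least possible cost of obtaining the $p$th-order rate from gradients?

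That cost must depend on $n$, since dimension-free gradient methods cannot improve on $\epsilon^{-5/3}$ \cite{DZhou,ZSS}. For exact oracles, the following factors in front of $\epsilon^{-(p+1)/p}$ are known. Derivatives up to order $p-1$ give $n^{1/p}$ \cite{DG}, and derivatives up to order $p-2$ give $n^{3/p}$ \cite{Kab}. With gradients only, the best general factor that we know is $n^{p-2+1/p}$, due to Zhou, Sugiyama and Suzuki \cite[Theorem~5.2]{ZSS}. Up to logarithms, the factor $n^{1/3}$ is available for $p=2$ \cite{ABSZ}. So is the factor $n$ for $p=3$, using function values, randomization and a Lipschitz gradient \cite{Hinder}.

Gradients with constant relative error are known to suffice for first-order methods \cite{Carter,BGMT}. Inexact high-order methods \cite{BGMT}, however, must be able to request more accurate derivatives. Finite differences do not supply them: the difference of two noisy gradients has an error proportional to the gradients themselves.

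Our contributions are as follows.
\begin{itemize}
\item We propose a deterministic least-change method, \texttt{SECp}, that uses one inexact gradient per iteration and is never restarted. For each fixed relative error $\eta<1$, it needs $\cO(n^{(p-1)/2}\cN)$ iterations plus an additive start-up term (Theorem~\ref{upper}). The exponent $(p-1)/2$ is smaller than $p-2+1/p$ for all $p\ge3$.
\item For $p\ge4$ and $\cN$ polynomially bounded in $n$, we prove that every deterministic method needs $n^{(p-1)/2-o(1)}\cN$ evaluations of the exact pair $(f,\nabla f)$ (Theorem~\ref{lower}).
\end{itemize}
Both results count oracle calls rather than arithmetic operations. As in \cite{Birgin,CDHS}, the function class places no bound on derivatives of order at most $p$. The lower bound makes essential use of this freedom.

Several ingredients come from earlier work. Quasi-Newton updates have been viewed as Gaussian inference in \cite{HK} and as online learning in \cite{JMP}. Our treatment of noise follows the energy argument for the $H^\infty$ optimality of the LMS filter \cite{HSK}, and we bound a log-determinant through eigenvalue decay as in \cite{SKKS}. Kabgani \cite{Kab} refreshes two tensors on two time scales. A hierarchy of such scales appears in our analysis, though not in our algorithm. The lower bound draws on the chains of \cite{CDHS}, the recursive simulation of a line in \cite{HY}, and the encoding of circuits by polynomial penalties in \cite{FGHS}.

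\paragraph*{Some key concepts and notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced norm of tensors, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Put $q=p-1$ and $\bar n=n+1$. The vector $\varphi(x)\in\R^D$ lists the monomials of degree at most $q$, so $D\le\bar n^q$. A matrix $W\in\R^{n\times D}$ represents the vector field $W\varphi(x)$, and $\mathcal G$ is the subspace of matrices representing gradient fields. For $\Sigma\succeq0$ we set $\|W\|_\Sigma^2=\tr(W\Sigma W^\intercal)$. Note that $\Sigma$ is determined by its kernel $\varphi(y)^\intercal\Sigma\varphi(z)$.

Section~\ref{framework} presents the algorithm and bounds the error of its model. Section~\ref{analysis} derives its complexity, and Section~\ref{lowersec} proves the lower bound. Section~\ref{conclusion} concludes. Two proofs are deferred to the appendix.

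\section{A $p$th-order Secant Framework with Inexact Gradients}\label{framework}

\subsection{Algorithmic description}

\begin{assumption}\label{A1}
The function $f$ is $p$ times continuously differentiable, $p\ge2$, and $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.
\end{assumption}
\begin{assumption}\label{A2}
$f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{A3}
A query at $z$ returns an arbitrary vector $g$ with $\|g-\nabla f(z)\|\le\eta\|\nabla f(z)\|$, where $0\le\eta<1$.
\end{assumption}

The errors may depend on the entire history of the run. The range of $\eta$ cannot be extended, since for $\eta=1$ the oracle may always return zero. We use the constants
\begin{equation}\label{constants}
\begin{gathered}
\theta=1-\eta,\qquad\delta=\frac{\theta\epsilon}4,\qquad\alpha=\frac\theta{64},\qquad\beta=\frac{\theta^2}{1024},\qquad\lambda_0=\Bigl\lceil\frac{48p^2}\beta\Bigr\rceil,\\
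\ell=\frac{(\delta/L)^{1/p}}{2\lambda_0\bar n^{q/2}},\qquad
\sigma^2=\frac{\delta^2}{\beta(2^qq!)^2\ell^{2q}\bar n^{q^2}\lambda_0^{2p}}.
\end{gathered}
\end{equation}
In particular $L\ell^p\le\beta\delta$.

The method stores a polynomial model $m_k$ of degree at most $p$, with $\nabla m_k=W_k\varphi$. It also stores a matrix $\Sigma_k\succ0$ that measures the uncertainty of the model. Define
\[
v_k(x)=\varphi(x)^\intercal\Sigma_k\varphi(x),\qquad\omega_k(x)^2=\|\nabla m_k(x)\|^2+v_k(x)+\delta^2.
\]
A step is a piecewise smooth path $\gamma:[0,1]\to\R^n$ from $x_k$ to $x_{k+1}$, together with a point $z_k$ on it. Let
\begin{equation}\label{Adef}
A_k=-\frac1{\delta\ell}\int_0^1\gamma'(t)\varphi(\gamma(t))^\intercal dt,\qquad
\rho_k=\langle W_k,A_k\rangle=\frac{m_k(x_k)-m_k(x_{k+1})}{\delta\ell}.
\end{equation}
We require that
\begin{equation}\label{step}
{\rm length}(\gamma)\le\ell,\qquad\|A_k\|_{\Sigma_k}^2\le\rho_k,\qquad\frac{\|\nabla m_k(z_k)\|^2}{\omega_k(z_k)^2}\le\frac54\rho_k.
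\end{equation}
We denote by $x(t)$ the piecewise linear curve with $x(k)=x_k$.

\begin{algorithm}
\caption{Secant method of order $p$ with inexact gradients: \texttt{SECp}}\label{algo}
\begin{algorithmic}[1]
\Require $x_0$, $\epsilon$, $\eta$, $L$, an initial model $m_0$ (for instance zero) and a scale $\kappa_0\ge1$.
\State Let $\Sigma_0$ have the kernel $\kappa_0^2\delta^2\sum_{j=0}^q\ell^{-2j}\langle y-x_0,z-x_0\rangle^j$.
\For{$k=0,1,\dots$}
\State Compute $x_{k+1}$, $z_k$ and $A_k$ satisfying \eqref{step}.
\State Query $z_k$ to obtain $g_k$. If $\|g_k\|\le\theta\epsilon$, return $z_k$.
\State With $\varphi_k=\varphi(z_k)$ and $\omega_k=\omega_k(z_k)$, set $\bar\Sigma_k^{-1}=\Sigma_k^{-1}+\beta\varphi_k\varphi_k^\intercal/\omega_k^2$ and
\begin{equation}\label{update}
W_{k+1}=\argmin_{W\in\mathcal G}\ \|W-W_k\|^2_{\bar\Sigma_k^{-1}}-2\alpha\Bigl\langle W,\frac{g_k\varphi_k^\intercal}{\omega_k^2}-A_k\Bigr\rangle.
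\end{equation}
\State Set $\Sigma_{k+1}=\bar\Sigma_k+S_k$, where $S_k$ has the kernel $\sigma^2\int_k^{k+1}\langle y-x(t),z-x(t)\rangle^qdt$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{exists}
A step satisfying \eqref{step} can be found in finitely many operations without calling the oracle.
\end{lemma}
\begin{proof}
If $\nabla m_k(x_k)=0$, take the constant path. Otherwise consider the flow $\gamma'=-\delta\ell\,\nabla m_k(\gamma)/\omega_k(\gamma)^2$, whose speed is at most $\ell/2$. With $\mu=\|\nabla m_k\|^2/\omega_k^2$, Jensen's inequality gives
\[
\rho_k=\int_0^1\mu(\gamma)\,dt>0,\qquad\|A_k\|^2_{\Sigma_k}\le\int_0^1\mu(\gamma)\frac{v_k(\gamma)}{\omega_k(\gamma)^2}\,dt<\rho_k.
\]
If $z_k$ minimizes $\mu$ on the path, all the inequalities in \eqref{step} are strict. They therefore hold for every sufficiently fine Euler polygon, with $z_k$ its best vertex. It suffices to halve the mesh until they do.
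\end{proof}

For a short piece of this flow, $A_k$ is close to $\nabla m_k(z_k)\varphi_k^\intercal/\omega_k^2$. Then \eqref{update} is a damped least-change correction towards the equation $\nabla m_{k+1}(z_k)=g_k$. It acts on all the tensors of the model at once, and the constraint $W\in\mathcal G$ keeps them symmetric, as in the PSB update.

\subsection{Model Error Bound Analysis}

Let $W_k^*\in\mathcal G$ represent the gradient of the $p$th-order Taylor polynomial of $f$ at $x_k$. We measure the model error by
\[
V_k\eqdef\|W_k-W_k^*\|^2_{\Sigma_k^{-1}}.
\]
By the choice of $\Sigma_0$, we have $V_0=E_0^2/\kappa_0^2$, where
\begin{equation}\label{E0}
E_0^2\eqdef\sum_{j=0}^q\Bigl(\frac{\ell^j\|\nabla^{j+1}(m_0-f)(x_0)\|_F}{j!\,\delta}\Bigr)^2.
\end{equation}
We first account for the change of the Taylor polynomial along a step.

\begin{lemma}\label{drift}
Suppose that Assumption~\ref{A1} holds. Then $V_{k+1}\le\|W_{k+1}-W_k^*\|^2_{\bar\Sigma_k^{-1}}+\beta$.
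\end{lemma}
\begin{proof}
The map $t\mapsto\nabla^pf(x(t))$ is $L\ell$-Lipschitz. For almost every $t$, the product rule and telescoping give
\[
\frac d{dt}\sum_{j=0}^q\frac{\nabla^{j+1}f(x(t))[y-x(t)]^j}{j!}=U(t)[y-x(t)]^q,\qquad U(t)=\frac1{q!}\frac d{dt}\nabla^pf(x(t)).
\]
View $U(t)$ as an $n\times n^q$ matrix. Each column has norm at most $L\ell/q!$, so \eqref{constants} yields
\[
\frac1{\sigma^2}\int_k^{k+1}\|U\|_F^2\,dt\le\frac{\beta\,4^q\bar n^{pq}\lambda_0^{2p}L^2\ell^{2p}}{\delta^2}\le\beta.
\]
Write $(y-x(t))^{\otimes q}=J(t)\varphi(y)$. Then $W_{k+1}^*-W_k^*=\int UJ\,dt$ and $S_k=\sigma^2\int J^\intercal J\,dt$. Put $e=\|W_{k+1}-W_k^*\|_{\bar\Sigma_k^{-1}}$. For every matrix $Z$, the Cauchy--Schwarz inequality gives
\[
\langle W_{k+1}-W_{k+1}^*,Z\rangle\le e\|Z\|_{\bar\Sigma_k}+\sqrt\beta\,\|Z\|_{S_k}\le\sqrt{e^2+\beta}\,\|Z\|_{\Sigma_{k+1}}.
\]
The claim follows by duality.
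\end{proof}

An iteration need not decrease $f$. The next lemma shows that it decreases either $f$, the model error, or the uncertainty.

\begin{lemma}\label{onestep}
Suppose that Assumptions~\ref{A1} and~\ref{A3} hold and that iteration $k$ does not terminate. Then, with $v_k=v_k(z_k)$,
\begin{equation}\label{key}
2\beta\le V_k-V_{k+1}+\frac{2\alpha}{\delta\ell}\bigl(f(x_k)-f(x_{k+1})\bigr)+8\log\Bigl(1+\frac{\beta v_k}{\omega_k^2}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $g=\nabla f(z_k)$, $g^*=W_k^*\varphi_k$ and $\hat g=W_k\varphi_k$. Since $\|g_k\|>\theta\epsilon$, we have $\|g\|\ge2\delta$. Taylor's theorem gives $\|g^*-g\|\le L\ell^p\le\theta\|g\|/4$. Hence $\|g_k-g^*\|\le(1-3\theta/4)\|g\|$ and $\|g^*\|\ge(1-\theta/4)\|g\|$. It follows that
\[
\|g_k-g^*\|\le(1-\theta/2)\|g^*\|,\qquad\|g_k\|\le2\|g^*\|,\qquad\|g^*\|\ge\delta.
\]
In particular,
\begin{equation}\label{noise}
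2\langle\hat g-g^*,g_k\rangle\le\|\hat g\|^2+\|g_k-g^*\|^2-\|g^*\|^2\le\|\hat g\|^2-\tfrac\theta2\|g^*\|^2.
\end{equation}

Put $\mu=\|\hat g\|^2/\omega_k^2$, $\mu^*=\|g^*\|^2/\omega_k^2$ and $Z=g_k\varphi_k^\intercal/\omega_k^2-A_k$. Using $\bar\Sigma_k\preceq\Sigma_k$, $v_k\le\omega_k^2$ and \eqref{step}, we obtain $\|Z\|^2_{\bar\Sigma_k}\le8\mu^*+2\rho_k$. The matrix $W_{k+1}$ is the projection of $W_k+\alpha Z\bar\Sigma_k$ onto $\mathcal G$ in the norm $\|\cdot\|_{\bar\Sigma_k^{-1}}$, and $W_k^*\in\mathcal G$. Together with \eqref{noise}, this gives
\begin{align*}
\|W_{k+1}-W_k^*\|^2_{\bar\Sigma_k^{-1}}
&\le V_k+\beta\frac{\|\hat g-g^*\|^2}{\omega_k^2}+2\alpha\langle W_k-W_k^*,Z\rangle+\alpha^2\|Z\|^2_{\bar\Sigma_k}\\
&\le V_k+2\alpha\langle W_k^*,A_k\rangle+\Bigl(2\beta-\frac{\alpha\theta}2+8\alpha^2\Bigr)\mu^*+(2\beta+\alpha)\mu-2\alpha(1-\alpha)\rho_k.
\end{align*}
The coefficient of $\mu^*$ equals $-4\beta$. As $\rho_k\ge4\mu/5$, the last two terms sum to at most $-\alpha\mu/4\le-4\beta\mu$. Moreover $\mu+\mu^*\ge1-v_k/\omega_k^2$, and $s\le2\log(1+s)$ on $[0,1]$. Therefore
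\[
-4\beta(\mu+\mu^*)\le-4\beta+8\log(1+\beta v_k/\omega_k^2).
\]
Finally, $\delta\ell\langle W_k^*,A_k\rangle$ is the decrease of the Taylor polynomial along the step, which is at most $f(x_k)-f(x_{k+1})+L\ell^{p+1}$. Since $2\alpha L\ell^p/\delta\le\beta$, Lemma~\ref{drift} completes the proof.
\end{proof}

\section{Complexity Analysis of \texttt{SECp}}\label{analysis}

Suppose that iterations $0,\dots,N-1$ do not terminate. It remains to sum the logarithms in \eqref{key}. To this end, consider the tensor-valued functions
\[
\xi_k(t)=\mathbf 1_{t<k}\,(z_k-x(t))^{\otimes q},\qquad0\le k<N,
\]
as elements of $L^2([0,N])$ with the Frobenius inner product. They lie close to a subspace of small dimension, whatever the directions of the steps.

\begin{lemma}\label{approx}
For each integer $\lambda\ge1$, there is a subspace of dimension at most $2\bar n^q+pN/\lambda$ whose squared distance to every $\xi_k$ is at most $(2^qq!)^2\ell^{2q}\bar n^{q^2}\lambda^{2p-1}$.
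\end{lemma}
\begin{proof}
For $j=0,\dots,q$, cut the indices into consecutive blocks of length $R_j=\lambda\bar n^j$. Fix $k$, and let $a_j$ be the first index of its block of length $R_j$. Then $a_q\le\dots\le a_0\le k$, and $a_j$ determines $a_{j+1},\dots,a_q$. Let $C_j$ be the convex hull of the points $x_i,z_i$ of this block. We have $C_j\subseteq C_{j+1}$ and ${\rm diam}\,C_j\le2R_j\ell$.

For $t\in[a_q,k)$, define polynomial maps of $z$ by $r_q(z)=(z-x(t))^{\otimes q}$ and, for $j=q-1,\dots,0$,
\[
r_j=r_{j+1}-\mathbf 1_{t<a_j}\cdot\bigl(\text{Taylor polynomial of degree $j$ of $r_{j+1}$ at $x_{a_j}$}\bigr).
\]
Then $\nabla^{j+1}r_j=\nabla^{j+1}r_{j+1}$. Also, $\nabla^jr_j$ vanishes at a point of $C_j$. If $t<a_j$, this point is $x_{a_j}$. Otherwise $r_j=r_q$ and the point is $x(t)$. Starting from $\|\nabla^qr_q\|\le q!$ and applying the mean value inequality $q$ times, we obtain
\[
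\|r_0(z_k)\|_F\le q!\prod_{j<q}(2R_j\ell).
\]
Squaring, and integrating over an interval of length at most $R_q$, gives the stated distance.

The difference between $\xi_k$ and this remainder is the sum of $\mathbf 1_{t<a_q}(z_k-x(t))^{\otimes q}$ and the $q$ subtracted terms. Each of these $p$ terms is, for its own $j$, the value at $z_k$ of an $L^2$-valued polynomial of degree at most $j$ that depends only on $a_j$. The coefficients of all these polynomials span a space of dimension at most $\sum_{j=0}^q\bar n^j\lceil N/R_j\rceil\le2\bar n^q+pN/\lambda$.
\end{proof}

\begin{lemma}\label{logdet}
We have
\[
\sum_{k<N}\log\Bigl(1+\frac{\beta v_k}{\omega_k^2}\Bigr)\le\frac{6p^2N}{\lambda_0}+3\bar n^q\log\bigl((2+p\kappa_0^2)N^{2p}\bigr).
\]
\end{lemma}
\begin{proof}
Regard the run as fixed data. Let $X_0$ and the increments $X_{k+1}-X_k$ be independent centered Gaussian vectors with covariances $\Sigma_0$ and $S_k$. Let $Y_k$ be $\varphi_k^\intercal X_k$ plus independent Gaussian noise of variance $\omega_k^2/\beta$. By induction, $\Sigma_k$ is the covariance of $X_k$ given $Y_0,\dots,Y_{k-1}$. Hence
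\[
\prod_{k<N}(v_k+\omega_k^2/\beta)=\det\bigl(H+{\rm diag}(\omega_k^2/\beta)\bigr),
\]
where $H$ is the Gram matrix of the vectors $(\Sigma_0^{1/2}\varphi_k,\sigma\xi_k)$. As $\omega_k\ge\delta$, the sum in the lemma is at most $\sum_i\log(1+h_i)$, where $h_1\ge h_2\ge\dots$ are the eigenvalues of $\beta H/\delta^2$.

Put $d=3\bar n^q$. Lemma~\ref{approx}, the bound $D\le\bar n^q$ and the choice of $\sigma$ give
\begin{equation}\label{tail}
\sum_{i>d+pN/\lambda}h_i\le N\lambda^{2p-1}/\lambda_0^{2p}\qquad(\lambda=1,2,\dots).
\end{equation}
So the indices above $d+pN/\lambda_0$ contribute at most $N/\lambda_0$.

For $j\ge0$, let $M_j=pN/(2^j\lambda_0)$. At most $M_j$ indices lie in $(d+M_{j+1},d+M_j]$. By \eqref{tail} with $\lambda=2^{j+1}\lambda_0$, their eigenvalues sum to at most $2^{2p(j+1)-1}M_j$. By concavity they contribute at most $2p(j+1)M_j\log2$. The sum over $j$ is $8p^2(\log2)N/\lambda_0$, and $1+8p^2\log2\le6p^2$.

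For the first $d$ indices, note that $\|z_k-x(t)\|\le N\ell$ when $t\le k$. Thus $h_1\le\beta\tr H/\delta^2\le(1+p\kappa_0^2)N^{2p}$.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{upper}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Then Algorithm~\ref{algo} returns a point $z$ with $\|\nabla f(z)\|\le\epsilon$ after at most
\begin{equation}\label{mainbound}
C_p\left[\frac{n^{(p-1)/2}L^{1/p}\Delta}{(1-\eta)^5\,\epsilon^{(p+1)/p}}+\frac1{(1-\eta)^2}\Bigl(\frac{E_0^2}{\kappa_0^2}+n^{p-1}\log\frac{2n\kappa_0}{1-\eta}\Bigr)\right]
\end{equation}
oracle calls, where $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
At termination, $\theta\|\nabla f(z_k)\|\le\|g_k\|\le\theta\epsilon$. Now sum \eqref{key} over $N$ nonterminal iterations and apply Lemma~\ref{logdet}. Since $48p^2/\lambda_0\le\beta$, we obtain
\[
\beta N\le V_0+\frac{2\alpha\Delta}{\delta\ell}+24\bar n^q\log\bigl((2+p\kappa_0^2)N^{2p}\bigr).
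\]
An inequality $N\le a+b\log N$ with $b\ge1$ implies $N\le2a+2b\log(2b)$. Substituting \eqref{constants} gives \eqref{mainbound}.
\end{proof}

If $\kappa_0\ge E_0$, the start-up term is logarithmic in $\kappa_0$. Without a bound on $E_0$, one may take $\kappa_0=1+1/\epsilon$. For fixed $f$, $m_0$ and $\eta$, the start-up term is then $\cO(\log(1/\epsilon))$ as $\epsilon\to0$.

The stopping test does not involve $L$. If $L$ is unknown, one may therefore interleave runs with the guesses $2^iL_0$, giving run $i$ a share of the queries proportional to $(i+1)^{-2}$. For $L\ge L_0$, this costs a factor $\cO(\log^2(2L/L_0))$.

For every $n\ge1$, the exponent of $\epsilon$ in \eqref{mainbound} is optimal among deterministic methods that use only derivatives \cite[Theorem~4.1]{ZS}. We turn to the exponent of $n$.

\section{A Lower Bound for Deterministic Methods}\label{lowersec}

We count the output of an algorithm as one of its queries.

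\begin{theorem}\label{lower}
Fix $p\ge4$, $A>0$ and $\zeta>0$. Let $n$ be sufficiently large, and let $L,\Delta,\epsilon$ satisfy $1\le\cN\le n^A$. For every deterministic algorithm that queries the exact pair $(f,\nabla f)$, there is an $f\in C^\infty(\R^n)$ satisfying Assumptions~\ref{A1} and~\ref{A2} such that $\|\nabla f\|>\epsilon$ at each of the first
\[
n^{(p-1)/2-\zeta}\,L^{1/p}\Delta\,\epsilon^{-(p+1)/p}
\]
queries. Moreover, there is a quartic polynomial $Q$, independent of the algorithm, such that for each fixed $\eta$ the initial model $m_0=Q$ makes $E_0$ polynomially bounded in $n$.
\end{theorem}

The last sentence shows that the hardness does not come from the start-up term. Started from $Q$, \texttt{SECp} solves these instances with $\cO(n^{(p-1)/2}\cN+n^{p-1}\log n)$ noisy gradients. The two theorems therefore match up to $n^{o(1)}$ when $n^{(p-1)/2}\le\cN\le n^A$.

The proof has three parts. We construct a long chain in few variables, store it in slowly varying tensors of order $p$, and write those tensors during the run without changing earlier answers.

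Notation in this section and in the appendix is independent of Sections~\ref{framework} and~\ref{analysis}. Fix integers $K,\kappa\ge1$, let $m$ be a large integer, and put $\nu=m^\kappa$. Constants in $\cO(\cdot)$ may depend on $p,K,\kappa$. \emph{In the notation $m^{\cO(1)}$, however, the exponent depends only on $p$.}

\subsection{A recursive chain}

A \emph{register} is a pair $s=(j,i)$, where $1\le j\le K$ is its level and $1\le i\le2m$. It holds blocks $y_{s,r}\in\R^{3m}$ for $-13\le r\le j$. Let $B=c_Bm$, with a constant $c_B\ge1$. A register with $i$ even is \emph{heavy} and has weight $\lambda_s=B^j$. One with $i$ odd is \emph{light} and has weight $\lambda_s=B^{j-1}$.

Let $\mathcal S_0$ be the empty word, and define
\[
\mathcal S_j=(j,1)(j,2)\,\mathcal S_{j-1}\,(j,3)(j,4)\,\mathcal S_{j-1}\cdots\mathcal S_{j-1}\,(j,2m-1)(j,2m).
\]
Its length lies between $(m-1)^j$ and $2m^j$. Write $\mathcal S_K=s_1\cdots s_N$. Each \emph{step} $k\le N$ has the level of $s_k$ and receives an \emph{address} $a(k)=(a_r(k))_{r=-13}^K$ with digits in $\{1,\dots,3m\}$. The addresses are \emph{admissible} if $a(1)=(1,\dots,1)$ and:
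\begin{itemize}
\item for $r$ above the level of $k$, the digit $a_r(k)$ is copied from the last earlier step of level $r$;
\item the $2m$ steps of level $j$ in each copy of $\mathcal S_j$ have distinct digits $a_j$.
\end{itemize}
Thus the steps in a copy of $\mathcal S_j$ share their digits above $j$, and these digits identify the copy. We freeze every block of $s_1$ at the first unit vector $e_1$. The remaining blocks form the variable $y$.

Fix three smooth functions with bounded derivatives of all orders:
\begin{itemize}
\item $\psi$ equals $1$ up to $1/16$, vanishes from $1/4$ on, and has $\psi'<0$ in between;
\item $h$ is nondecreasing, vanishes up to $1/3$, and equals $1$ from $2/3$ on;
\item $\varpi\ge1$ is bounded, with $0\le\varpi'\le1$ everywhere and $\varpi'=1$ on $[-2,2]$.
\end{itemize}
Let $b(x)=(\psi(\|x-e_l\|^2))_{l=1}^{3m}$. Its components have disjoint supports. For $1\le i\le m$ put
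\[
o_{j,i}=h\Bigl(\prod_r\sum_lb_l(y_{(j,2i),r})\Bigr),\qquad
\chi_{j,i}=o_{j,1}\cdots o_{j,i}(1-o_{j,i+1}),\qquad
\alpha_j=\sum_{i=1}^m\chi_{j,i}\,b(y_{(j,2i),j}),
\]
where $o_{j,m+1}=0$. Informally, $\alpha_j$ reads digit $j$ from the last register in the initial run of occupied heavy registers. For a register $s$ of level $j$, define the \emph{digit vectors} $D_{s,r}=b(y_{s,r})$ if $r\le j$, and $D_{s,r}=\alpha_r$ if $r>j$. Then set
\[
R_{s,a}=\prod_r(D_{s,r})_{a_r},\qquad R_k=R_{s_k,a(k)}.
\]
The vectors $(\chi_{j,i})_i$, $D_{s,r}$ and $(R_{s,a})_a$ are nonnegative with $\ell_1$ norm at most one. Their derivatives with respect to any one block are $\cO(1)$ in $\ell_1$ norm.

For consecutive registers $s,s'$, let $c_{s,s'}=\chi_{j,i}$ if $s=(j,2i)$ and $s'$ has level $j-1$. In all other cases let $c_{s,s'}=1$. With $P_k=(c_{s_{k-1},s_k}R_{k-1})^2$, the chain is
\begin{equation}\label{chain}
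F(y)=\Gamma_0(y)-\sum_{k=2}^N\lambda_{s_k}\Bigl(R_k^2+tP_k\sum_r\varpi\bigl((y_{s_k,r})_{a_r(k)}\bigr)\Bigr),\qquad
\Gamma_0(y)=\frac t2\sum_{s\ne s_1}\lambda_s\|y_s\|^2.
\end{equation}
The term $R_k^2$ holds register $s_k$ at its address. The term containing $P_k$ pulls it there once step $k-1$ is complete.

\begin{lemma}\label{core}
There are constants $t>0$ and $c_B\ge1$, depending only on $K$, such that the following holds for all admissible addresses.
\begin{enumerate}
\item[(a)] If $\|y_{s,r}\|>2$, the derivative of $F$ in the radial direction of this block is at least $t\lambda_s$.
\item[(b)] If $\|\nabla_{y_{s,r}}F(y)\|\le t\lambda_s/20$ for all blocks, then $R_N(y)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appcore}.
\end{proof}

\subsection{Storing the chain in tensors}

A \emph{type} $\tau$ has a source register $s$, a weight $B^{j(\tau)}$ and a scalar factor $\pi_\tau$. There are two kinds.
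\begin{itemize}
\item $\tau=s$, where $s\ne s_1$. Its weight is $\lambda_s$, and $\pi_\tau=1$.
\item $\tau=(s,s',r,l)$, where $s'$ follows $s$ somewhere in $\mathcal S_K$, $r$ indexes a block of $s'$, and $l\le3m$. Its weight is $\lambda_{s'}$, and $\pi_\tau=c_{s,s'}\sqrt{t\,\varpi((y_{s',r})_l)}$.
\end{itemize}
There are $\cO(m^2)$ types. An \emph{entry} is a pair $\iota=(\tau,a)$ of a type and an address. Its feature $q_\iota=\pi_\tau R_{s,a}$ depends only on registers of level at least $j(\tau)$.

Step $k$ \emph{marks} the entries with address $a(k)$ and with the types $s_k$ (if $k>1$) and $(s_k,s_{k+1},r,a_r(k+1))$ for all $r$ (if $k<N$). No entry is marked twice, and
\begin{equation}\label{squares}
F=\Gamma_0-\sum_{\iota=(\tau,a)\text{ marked}}B^{j(\tau)}q_\iota^2.
\end{equation}

A \emph{table} $T$ assigns to each entry a vector $T_\iota\in\R^d$, where $d=\lfloor n/(2K+2)\rfloor$. Split the digit positions into the possibly empty groups
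\[
I_1=\{r\le\kappa\},\qquad I_g=\{(g-1)\kappa<r\le g\kappa\}\quad(1<g<p),\qquad I_p=\{r>(p-1)\kappa\}.
\]
Fixing $\tau$ and the digits $\bar a$ in $I_p$ leaves a \emph{slice} $T^{\tau,\bar a}$. This is a tensor of order $p$, with one mode for $\R^d$ and one for each of $I_1,\dots,I_{p-1}$. We call $T$ \emph{faithful} to the addresses if
\begin{equation}\label{faithful}
\|T^{\tau,\bar a}\|\le m\quad\text{for all slices},\qquad
\bigl|\langle T_\iota,T_{\iota'}\rangle-\mathbf 1_{\iota=\iota'\text{ and marked}}\bigr|\le m^{-6}\quad\text{for all }\iota,\iota'.
\end{equation}

\begin{lemma}\label{embed}
Let $p\ge4$. There is $c=c(p)\ge15$ such that the following holds for large $m$ and $n\ge m^c\nu$. There exist a quartic $Q$, a point $x_0$, and linear maps $x\mapsto y(x)$ and $T\mapsto\Phi_T\in C^\infty(\R^n)$, all independent of the addresses. If $T$ is faithful to admissible addresses, then $f=Q+\Phi_T$ satisfies:
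\begin{enumerate}
\item[(a)] $\nabla^pf$ is Lipschitz with constant $m^c\nu^{-p(p-1)/2}$;
\item[(b)] $\|\nabla f(x)\|\le m^{-c}$ implies $R_N(y(x))>0$;
\item[(c)] $f(x_0)-\inf f\le m^{K+c}$;
\item[(d)] the derivatives of $\Phi_T$ of order at most $p$ are bounded by $m^C$, where $C=C(p,K,\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appembed}.
\end{proof}

\subsection{The resisting oracle}

\begin{lemma}\label{adversary}
In the setting of Lemma~\ref{embed}, let a deterministic algorithm be given. For large $m$, there are admissible addresses and a faithful table $T$ such that $R_N(y(x))=0$ at its first $N-1$ queries $x$ on $Q+\Phi_T$.
\end{lemma}
\begin{proof}
We construct the table at random and show that some outcome works. Give the space of tables its Euclidean inner product. A query reveals $n+1$ linear functionals of $T$. Let $\Pi_k$ be the orthogonal projection onto the span of those of the first $k$ queries, with $\Pi_0=0$. Let $\mathsf E_\iota$ and $\mathsf E_a$ be the coordinate projections onto one entry and onto all entries with address $a$.

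After $k$ queries, define the \emph{load} of $a$ as $\tr(\mathsf E_a\Pi_k)$ plus $n$ times the number of queries with $R_{s_N,a}>0$. Loads never decrease. Each query has $R_{s_N,a}>0$ for at most one $a$, so it adds at most $3n$ to the total load. A \emph{row} is a set of $M=(3m)^{14}$ addresses that share the digits $a_1,\dots,a_K$.

\emph{Construction.} Start with $T=0$. For $k=1,\dots,N-1$, do the following.
\begin{enumerate}
\item Receive the $k$th query.
\item Let $j$ be the level of step $k+1$. Its digits above $j$ are prescribed. Among the at least $m$ digits $a_j$ not yet used in the current copy of $\mathcal S_j$, choose one whose addresses carry the least total load. Choose $a_{j-1},\dots,a_1$ so that the row has least load. Draw $a(k+1)$ uniformly among the addresses of this row whose load is at most twice the row's average. There are at least $M/2$ of them.
\item Let $G_k$ be the table with independent uniform vectors of $\{\pm d^{-1/2}\}^d$ in the entries marked by step $k$, and zeros elsewhere. Add $(I-\Pi_{k-1})G_k$ to $T$.
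\item Answer the query using the current table.
\end{enumerate}
Finally, perform item 3 for $k=N$. Each addition is orthogonal to all functionals already revealed. Hence all the answers agree with the final table
\[
T=\sum_k(I-\Pi_{k-1})G_k.
\]

\emph{Loads.} While the steps of a copy of $\mathcal S_j$ are being assigned, the addresses with its digits above $j$ have total load at most $6(K-j+1)nm^j$. For $j=K$ this follows from $N\le2m^K$. For $j<K$, induction and the choice of digit $j+1$ give an initial load of at most $6(K-j)nm^j$. The next $2m^j$ queries add at most $6nm^j$.

Consequently each row has load at most $6Kn$ when chosen, and each address has load at most $12Kn/M<n$ when chosen. Applied to $a(N)$, this shows that $R_N=0$ at all $N-1$ queries. It remains to prove that \eqref{faithful} holds with positive probability.

\emph{A variance bound.} Let $\mathsf R_k$ project onto the entries whose address is in the row of $a(k)$. Steps of equal level have different rows, so $\sum_k\mathsf R_k\preceq KI$. For every table $X$,
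\begin{equation}\label{menshov}
\sum_k\|\mathsf R_k\Pi_{k-1}X\|_F^2\le K(1+\log_2N)^2\|X\|_F^2.
\end{equation}
This is the Rademacher--Menshov argument. Write $\Pi_{k-1}$ as a sum of increments of $\Pi$ over dyadic intervals, at most one of each length, and apply the Cauchy--Schwarz inequality. Increments over intervals of one length are mutually orthogonal, so each length contributes at most $K\|X\|_F^2$.

\emph{Slices.} Fix a unit rank-one tensor $X$ in a slice. Then $\langle T,X\rangle=\sum_k\langle G_k,(I-\Pi_{k-1})X\rangle$ is a martingale sum with conditionally sub-Gaussian increments. By \eqref{menshov}, their variance proxies sum to $\cO(\log^2m)/d$. Thus $|\langle T,X\rangle|>m/2$ has probability $\exp(-\Omega(nm^2/\log^2m))$. Each mode has dimension at most $n$, so a product of $1/(2p)$-nets of the unit spheres has $e^{\cO(n)}$ points. A union bound over these nets and over the slices gives the first half of \eqref{faithful} with probability $1-o(1)$.

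\emph{Entries.} Fix $\iota$, and consider the error $Z=\sum_k\mathsf E_\iota\Pi_{k-1}G_k$. The conditional covariance of its $k$th increment has trace at most
\[
\varsigma_k=\|\mathsf E_\iota\Pi_{k-1}\mathsf E_{a(k)}\|_F^2/d\le\bar\varsigma,\qquad\text{where}\quad\bar\varsigma\eqdef12Kn/(Md)=\Theta(m^{-14}).
\]
Just before $a(k)$ is drawn, the conditional mean of $\varsigma_k$ is at most $2\|\mathsf R_k\Pi_{k-1}\mathsf E_\iota\|_F^2/(Md)$. Apply \eqref{menshov} to the $d$ coordinate vectors of $\iota$: these means sum to $\cO(\bar\varsigma\log^2m)$. Since $e^x\le1+2x$ on $[0,1]$, it follows that $\mathbb E\exp(\sum_k\varsigma_k/\bar\varsigma)\le\exp(\cO(\log^2m))$. Hence $\sum_k\varsigma_k\le V$ for some $V=\cO(\bar\varsigma\log^2m)$, except with probability $\exp(-\log^2m)$.

Let $C$ be the sum of the conditional covariances. For every vector $\vartheta$, we have $\mathbb E\exp(\vartheta^\intercal Z-\vartheta^\intercal C\vartheta/2)\le1$. Averaging over a Gaussian $\vartheta$ with covariance $I/V$ gives
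\[
\mathbb E\Bigl[\det(I+C/V)^{-1/2}\exp\bigl(Z^\intercal(VI+C)^{-1}Z/2\bigr)\Bigr]\le1.
\]
Therefore $\mathbb P(\|Z\|\ge x,\ \tr C\le V)\le\sqrt e\,e^{-x^2/(4V)}$. The number of entries is polynomial in $m$, so all these errors are $\cO(m^{-7}\log^2m)$ with probability $1-o(1)$.

Finally, the random sign vectors have unit norm. As $d\ge m^{14}$, Hoeffding's inequality shows that their pairwise inner products are all $\cO(m^{-7}\log m)$ with probability $1-o(1)$. This proves the second half of \eqref{faithful}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $\kappa$ large in terms of $p$ and $\zeta$, and put $m=\lfloor n^{1/(\kappa+c)}\rfloor$. Let $K$ be the largest integer with
\[
m^{K+3c}\le\cN\nu^{(p-1)/2}.
\]
Then $K\ge1$. Since $\cN\le n^A$, it takes only finitely many values as $n\to\infty$, so the lemmas apply for large $n$. They give a function $f$ with $\|\nabla f\|>m^{-c}$ at the first $N-1$ queries, where
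\[
N-1\ge m^{K-1}\ge\cN\nu^{(p-1)/2}m^{-3c-2}\ge\cN n^{(p-1)/2-\zeta}.
\]
For the parameters in Lemma~\ref{embed}, the quantity \eqref{Ndef} is at most $m^{K+3c}\nu^{-(p-1)/2}\le\cN$. This quantity is invariant under rescaling of $x$ and $f$. Translate and rescale so that the starting point, the gap bound and the tolerance become $x_0$, $\Delta$ and $\epsilon$. The Lipschitz constant is then at most $L$. The bound on $E_0$ follows from Lemma~\ref{embed}(d).
\end{proof}

\section{Conclusion and Perspectives}\label{conclusion}

A single least-change update, given one gradient per iteration, attains the accuracy exponent of $p$th-order tensor methods. It needs no restarts and tolerates any fixed relative error below one. For $p\ge4$ and polynomial accuracy, no deterministic method improves its dimension factor by a power of $n$, even with exact values and gradients.

Several questions remain. Our lower bound does not cover $p\le3$, randomized methods, or classes with bounded lower-order derivatives. Our guarantee concerns first-order stationarity only. Lastly, \texttt{SECp} stores a matrix of order $\cO(n^{p-1})$ and has not been tested numerically. It would be useful to know whether a structured approximation of $\Sigma_k$ preserves the rate.

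\appendix
\section{Missing Proofs of Section~\ref{lowersec}}

\subsection{Proof of Lemma~\ref{core}}\label{appcore}

\begin{proof}
Steps that use the same register have distinct addresses. Given $s$, the predecessors of its steps either all use one register, or use the registers $(j,2i)$ of one level with the factors $\chi_{j,i}$. In both cases $\sum_{k:s_k=s}P_k\le1$. If $\|y_{s,r}\|>2$, then $b$ vanishes near $y_{s,r}$. The radial derivative is therefore at least $t\lambda_s(\|y_{s,r}\|-1)$, which proves (a).

For (b), all blocks have norm at most $2$ by (a). Choose $\varrho>0$ with $(1-\varrho)^{2(K+14)}\ge0.9$. Then choose $t$ so small that $b_l\ge1/3$ and $\|\nabla b_l\|\le72t$ together imply $b_l\ge1-\varrho$.

Call a copy of $\mathcal S_j$ \emph{active} if, for every $r>j$, the vector $\alpha_r(y)$ is supported on the copy's digit $a_r$ and is at least $1-\varrho$ there. Call a step $k$ \emph{on} if $b_{a_r(k)}(y_{s_k,r})\ge1-\varrho$ for all blocks of $s_k$. The word $\mathcal S_K$ is active, and step $1$ is on.

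\emph{One register.} Let $k>1$ be a step of level $j$ in an active copy of $\mathcal S_j$. Put $s=s_k$, and fix a block $x=y_{s,r}$ and the unit vector $e=e_{a_r(k)}$. Any other step $k'$ using $s$ has a digit above $j$ at which the corresponding $\alpha$ vanishes. So $R_{k'}$ and $P_{k'}$ vanish identically as functions of $x$.

If $s$ is heavy, then $x$ also enters the terms containing $\alpha_j$ or a factor $\chi_{j,i}$. These terms have weight at most $B^{j-1}$. Grouping them by the register $s_{k'}$ in \eqref{chain} and using the $\ell_1$ bounds, their total gradient is $\cO(mB^{j-1})$. This is at most $t\lambda_s/20$ if $c_B$ is large.

The remaining terms that depend on $x$ are $\Gamma_0$, the pull with coefficient $P_k$, and $-R_k^2$ multiplied by a number that is at least $\lambda_s$ and does not depend on $x$. Also, $-\nabla_xR_k^2$ is a nonnegative multiple of $x-e$. So there is $\gamma\ge0$ with
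\begin{equation}\label{balance}
\|t(x-P_ke)+\gamma(x-e)\|\le t/10,\qquad\|\nabla_xR_k^2\|\le\gamma\|x-e\|\le4t.
\end{equation}
Hence $x$ is within $1/10$ of the segment $[P_ke,e]$. This has two consequences.

First, \emph{if $P_k\ge0.9$, then step $k$ is on}, because $\|x-e\|\le1/5$ for every block.

Second, $b_l(x)=0$ for $l\ne a_r(k)$. Let $V=\prod_rb_{a_r(k)}(y_{s,r})$. If $V\ge1/3$, then $R_k\ge1/6$, and $\|\nabla_xR_k^2\|\ge\|\nabla b_{a_r(k)}(x)\|/18$. By \eqref{balance} and the choice of $t$, step $k$ is on, and so $V\ge2/3$. Therefore, \emph{for $s=(j,2i)$, we have $o_{j,i}=1$ if step $k$ is on and $o_{j,i}=0$ otherwise}.

\emph{Induction on the level.} We claim that, in an active copy of $\mathcal S_j$ whose first step is on, all heavy steps of level $j$ are on.

A light step that is on gives $P_k\ge0.9$ for the heavy step $k$ after it, which is then on. In particular, the first heavy step is on. Suppose that the first heavy step that is not on uses the register $(j,2i+2)$. Then $\chi_{j,i}=1$, and the other $\chi_{j,i'}$ vanish.

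If $j>1$, the copy of $\mathcal S_{j-1}$ after $(j,2i)$ is therefore active. Its first step has $P_k\ge0.9$ and is on. By induction its last step is on. If $j=1$, the step using $(1,2i)$ is on by assumption. In both cases the light step using $(j,2i+1)$ has $P_k\ge0.9$ and is on. So the heavy step after it is on, a contradiction.

The claim for $j=K$ shows that step $N$ is on, and hence $R_N>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{embed}}\label{appembed}

We first show that a quartic can confine approximate stationary points to the graph of a polynomial map.

\begin{lemma}\label{lift}
Let $\Psi(w)$ be a polynomial map, and let $\Gamma=\sum_i\gamma_i^2$, where each $\gamma_i(w)$ is homogeneous of positive degree. Suppose that $\Psi$ and the $\gamma_i$ have degree at most $k$ and are computed by an arithmetic circuit of size $S$. Let $G,\upsilon>0$, and suppose that
\begin{equation}\label{growth}
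\langle\nabla\Gamma(w),w\rangle>G\bigl(\|w\|+\|\Psi'(w)w\|\bigr)+1
\end{equation}
outside a compact set $\Omega$. Then there is a coercive quartic $Q_0(w,u,z)\ge0$, with $\dim z=\cO(k^2S)$ and $Q_0(0,\Psi(0),0)=0$, such that $\|\nabla Q_0\|\le G$ implies
\[
w\in\Omega,\qquad\|u-\Psi(w)\|\le\upsilon,\qquad\|\nabla_wQ_0+\Psi'(w)^\intercal\nabla_uQ_0-\nabla\Gamma(w)\|\le\upsilon.
\]
\end{lemma}
\begin{proof}
Split each gate into its homogeneous components of degree at most $k$, as in \cite{Strassen}. This gives $\cO(k^2S)$ homogeneous polynomials $Z_i(w)=g_i(w,Z_1,\dots,Z_{i-1})$ of positive degree. Each $g_i$ is a product of two of its arguments, or a linear combination of arguments of equal degree. Moreover $\Psi=\Lambda(w,Z)$ for an affine map $\Lambda$, and $\Gamma=\sum_{i\in I}Z_i^2$ for some set $I$. With $X=(w,z)$, $\mu>0$ and $M\ge1$, put
\[
\tilde Q=M\|u-\Lambda(X)\|^2+M\sum_i(z_i-g_i(X))^2+\sum_{i\in I}z_i^2+\mu\|X\|^2,\qquad Q_0(w,u,z)=\tilde Q(w,u,Mz).
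\]
Suppose that $\|\nabla Q_0\|\le G$, and work in the variables of $\tilde Q$. Then $\|\nabla_z\tilde Q\|\le G/M$.

Differentiate $\tilde Q$ along the vector field that multiplies each coordinate of $X$ by its degree and keeps $u-\Lambda(X)$ constant. By Euler's identity, the derivative is at least $2\mu\|X\|^2$. It is also at most $C\|X\|$, with $C$ independent of $M$. Thus $X$ is bounded independently of $M$.

The $u$-derivative bounds $M\|u-\Lambda(X)\|$. The $z_i$-derivatives, taken from the last to the first, then bound each $M|z_i-g_i(X)|$. So, for fixed $\mu$ and $M\to\infty$, both $z-Z(w)$ and $u-\Psi(w)$ are $\cO(1/M)$.

Along a direction $(\dot w,\Psi'(w)\dot w,Z'(w)\dot w)$ with $\|\dot w\|=1$, every residual therefore has derivative $\cO(1/M)$. This gives
\[
\nabla_wQ_0+\Psi'(w)^\intercal\nabla_uQ_0=\nabla\Gamma(w)+\mu\nabla_w\|(w,Z(w))\|^2+\cO(1/M).
\]
Take the inner product with $w$. The $\mu$-term is nonnegative by Euler's identity, so \eqref{growth} forces $w\in\Omega$ for large $M$. Now choose $\mu$ so that the $\mu$-term has norm at most $\upsilon/2$ on $\Omega$, and then choose $M$ large.
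\end{proof}

\begin{proof}[Proof of Lemma~\ref{embed}]
\emph{Features.} For a register $s$ of level $j$, use the coordinates $w_s=B^jy_s$. Let $\Omega=\{\|y\|\le2m\}$. By Jackson's theorem, $\psi$, $h$ and $\sqrt\varpi$ have polynomial approximations of degree $m^{\cO(1)}$ on the relevant intervals, with $C^1$ error at most a prescribed fixed power of $1/m$. Substituting them gives polynomials $\tilde D_{s,r}$ and $\tilde\pi_\tau$. For a type $\tau$ with source $s$, define
\[
\Psi_{\tau,1}=\tilde\pi_\tau\bigotimes_{r\in I_1}\tilde D_{s,r},\qquad
\Psi_{\tau,g}=\nu^{g-1}\bigotimes_{r\in I_g}\tilde D_{s,r}\quad(1<g<p).
\]
Let $\tilde q_\iota$ be $q_\iota$ with these substitutions, keeping the exact digit vectors for $r\in I_p$. The $\ell_1$ norm is multiplicative under tensor products. We may therefore choose the accuracy so that $\sum_\iota(|\tilde q_\iota-q_\iota|+\|\nabla_y(\tilde q_\iota-q_\iota)\|)\le m^{-6}$ on $\Omega$.

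The map $\Psi$ has degree $m^{\cO(1)}$, coefficients at most $\exp(m^{\cO(1)})$, and a circuit of size $\nu m^{\cO(1)}$. For $g>1$, the component $\Psi_{\tau,g}$ depends only on levels $j>(g-1)\kappa$, for which $B^j\ge\nu^{g-1}$. Hence
\begin{equation}\label{speed}
\|\Psi'(w)\|\le m^{\cO(1)}\quad\text{on }\Omega.
\end{equation}

\emph{The function $\Phi_T$.} Introduce variables $v_0,\dots,v_K\in\R^d$, and variables $u_{\tau,g}$ of the same size as $\Psi_{\tau,g}$. Let $\rho_\tau=m^3\max(\nu^{p-1},B^{j(\tau)})$. Let $\Theta_\tau$ be a fixed smooth radial cutoff evaluated at $(v_{j(\tau)},u_{\tau,1},\dots,u_{\tau,p-1})/\rho_\tau$. It equals one on the unit ball and vanishes outside the ball of radius two. Define
\[
\Phi_T=-2\sum_\tau\Theta_\tau\sum_{\bar a}\Bigl(\prod_{r\in I_p}(D_{s,r})_{\bar a_r}\Bigr)\,T^{\tau,\bar a}\Bigl[v_{j(\tau)},u_{\tau,1},\frac{u_{\tau,2}}\nu,\dots,\frac{u_{\tau,p-1}}{\nu^{p-2}}\Bigr].
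\]
The digit vectors appearing here depend only on levels $j$ with $B^j\ge\rho_\tau/m^3$. Thus, for $i\le p+1$, the $i$th derivatives of the cutoff and of the product in parentheses are at most $m^{\cO(1)}\rho_\tau^{-i}$, the latter in $\ell_1$ norm over $\bar a$.

On the support of the cutoff, the $i$th derivative of the multilinear form is at most $m^{\cO(1)}\rho_\tau^{p-i}\nu^{-(p-1)(p-2)/2}$, by \eqref{faithful}. Leibniz's rule now proves (d). Since $\rho_\tau\ge\nu^{p-1}$, it also gives
\begin{equation}\label{lip}
\|\nabla^{p+1}\Phi_T\|\le m^{\cO(1)}\nu^{-p(p-1)/2}.
\end{equation}

\emph{The quartic.} Let $G=1+m^C$, with $C$ from (d). Put $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1=(\|y\|/m)^{4k}$. Outside $\Omega$, the right-hand side of \eqref{growth} is at most $\exp(m^{\cO(1)})(\|y\|/m)^{m^{\cO(1)}}$. So \eqref{growth} holds for some integer $k$ with $m\le k\le m^{\cO(1)}$. Take $Q_0$ from Lemma~\ref{lift}, with $\upsilon$ sufficiently small, and let
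\[
Q=Q_0(w,u,z)+\sum_{j=0}^K\|v_j\|^2/B^j.
\]
The variables $v$ use at most $n/2$ coordinates. The others use $\nu m^{\cO(1)}\le n/2$ coordinates if $c$ is large. Add the squares of any unused coordinates to $Q$. As $p\ge4$, we have $\nabla^{p+1}Q=0$, so \eqref{lip} proves (a).

\emph{Approximate stationary points.} Suppose that $\|\nabla f\|\le m^{-c}$. Then $\|\nabla Q_0\|\le G$, so $w\in\Omega$. Consider
\[
\hat f(w,v)=\Gamma(w)+\sum_j\|v_j\|^2/B^j+\Phi_T(w,\Psi(w),v).
\]
By Lemma~\ref{lift}, \eqref{speed} and (d), we have $\|\nabla\hat f\|\le m^{-4}$, provided that $c$ is large and $\upsilon$ is small.

Each $T_\iota$ has norm at most $2$, and $\sum_\iota|\tilde q_\iota|=\cO(m^2)$. The $v_j$-gradient of the last term of $\hat f$ is therefore $\cO(m^2)$, including the contribution of the cutoffs. It follows that $\|v_j\|=\cO(m^2B^j)$. So every cutoff equals one near the point, and there
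\[
\hat f=\Gamma+\sum_j\bigl(\|v_j\|^2/B^j-2\langle v_j,H_j(y)\rangle\bigr),\qquad H_j=\sum_{\iota=(\tau,a):\,j(\tau)=j}\tilde q_\iota T_\iota.
\]
In particular $\|v_j-B^jH_j\|\le B^jm^{-4}$.

Differentiate with respect to one block $y_{s,r}$ of level $i$. Only the $H_j$ with $j\le i$ depend on it, and $\sum_\iota\|\nabla\tilde q_\iota\|=\cO(m^2)$. By \eqref{faithful},
\[
(H_j')^\intercal H_j=\sum_{\iota\text{ marked},\ j(\tau)=j}q_\iota\nabla q_\iota+\cO(m^{-2}).
\]
Using \eqref{squares} and $\|\nabla_{y_{s,r}}\hat f\|\le B^im^{-4}$, we conclude that
\[
\|\nabla_{y_{s,r}}(F+\Gamma_1)\|=\cO(B^im^{-2})=\cO(\lambda_s/m).
\]
The radial derivative of $\Gamma_1$ in each block is nonnegative, so Lemma~\ref{core}(a) shows that all blocks have norm at most $2$. Hence $\|y\|=\cO(\sqrt m)$, and $\nabla\Gamma_1$ is exponentially small. Lemma~\ref{core}(b) now gives $R_N>0$, which proves (b).

\emph{The initial gap.} Let $x_0$ have $u=\Psi(0)$ and all other coordinates zero. Then $f(x_0)=0$. The function $f$ is coercive, so its infimum is attained at a stationary point. There $Q\ge0$, while the bounds above give $|\Phi_T|=\cO(m^4B^K)$. As $B=c_Bm$, this proves (c).
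\end{proof}

\end{document}
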